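\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\wt}{wt}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Tight Scaling Rules for the Energy of VLSI Polar Encoders and Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The energy of binary polar coding at block length $N$ is determined up to constant factors for Thompson-model circuits whose input, output and activity schedules do not depend on the data. At every fixed rate $R>0$, for every information set and every kernel that is not a permuted direct sum, the least encoding energy is $\Theta(N^{3/2})$ and the least value of $AT^2$ (area times squared time) is $\Theta(N^2)$. All other kernels allow a smaller energy exponent. For Ar{\i}kan's codes on a binary memoryless symmetric channel of capacity less than one, at every fixed positive rate below capacity, any circuit that outputs the information bits with probability bounded away from zero takes energy $\Omega(N^{3/2})$, whatever its algorithm and layout. Energy $O(N^{3/2})$ is achieved when the channel has a finite output alphabet. Earlier lower bounds of this order required Ar{\i}kan's kernel and $R>1/2$ for encoding, and required $R>2/3$, a butterfly-based algorithm and a grid layout for decoding. Earlier upper bounds were larger by polylogarithmic factors.
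\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{uilding} on the study of polar coding circuits by Blake and Kschischang \cite{BK16}, we find the exact order of growth of their energy. The main theorem of \cite{BK16} concerns encoders for Ar{\i}kan's $2\times2$ kernel at rates $R>1/2$. It states that an encoder with area $A$, $T$ clock cycles and switching activity factor $q$ has $AT^2=\Omega(N^2)$ and energy $E=\Omega(qN^{3/2})$. The same paper bounds the energy of butterfly-based decoders with $R>2/3$ whose outputs lie on a rectangular grid, and gives circuits with energy $O(N^{3/2}\log^4N)$. It asks what happens at lower rates, for other kernels, and for other decoding algorithms.

We address all three questions. For encoders we prove $AT^2=\Omega(N^2)$ and $E=\Omega(N^{3/2})$ at every fixed positive rate, for every information set, and for every \emph{connected} binary kernel, meaning one that is not a direct sum up to permutations of rows and columns (Theorem~\ref{thm:enc}). A single circuit meets both bounds within a constant factor (Theorem~\ref{thm:mesh}). Every disconnected kernel can be encoded with polynomially less energy (Corollary~\ref{cor:dich}).

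For decoders we consider Ar{\i}kan's kernel and his choice of information set, on a symmetric channel with capacity strictly between $0$ and $1$. We prove the same two lower bounds at every fixed positive rate, using only the fact that the circuit recovers the information bits (Theorem~\ref{thm:dec}). For finite output alphabets and rates below capacity the energy bound is attained (Theorem~\ref{thm:decupper}).

All our lower bounds assume that each input is read once and that inputs and outputs occur at predetermined places and times. Serial input and output are allowed. The energy bounds have no factor $q$ when the activity of the circuit is also predetermined. Without that assumption they take the form $\Omega(qN^{3/2})$ used in \cite{BK16}. The constants depend on the rate, the kernel and the channel, and we have not optimized them.

Section~\ref{sec:prior} reviews earlier work and Section~\ref{sec:model} fixes the model. The lower bounds for encoders and decoders are in Sections~\ref{sec:enc} and~\ref{sec:dec}, and the matching circuits are in Section~\ref{sec:upper}. Section~\ref{sec:gen} treats disconnected kernels, Section~\ref{sec:gap} treats rates approaching capacity, and Section~\ref{sec:future} lists open problems.

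\emph{Notation:} The symbols $O$, $\Omega$, $\Theta$ and $o$ refer to $N\to\infty$ with kernel, channel and rate fixed. We write $[\ell]=\{1,\dots,\ell\}$. For a subset $S$ of a finite index set, $\bar S$ is its complement and $\mu(S)$ is its density. Subvectors are written $u(S)$. The submatrix of $G$ with rows $S$ and columns $C$ is $G(S,C)$, and $G(S)$ keeps all columns. Ranks are over $\mathbb F_2$, and $\wt$ is Hamming weight.

\section{Prior Related Work}\label{sec:prior}

The closest work is \cite{BK16}, whose journal version is \cite{BK19}; statement numbers below refer to \cite{BK16}. We know of no earlier removal of its restrictions. Bounds valid for all codes \cite{Grover,BKtrade} have order $N\sqrt{\log(1/P_{\mathrm e})}$ at block error probability $P_{\mathrm e}$, which is $N^{5/4+o(1)}$ for Ar{\i}kan's codes. Blake \cite{Blake26} has recently matched these general bounds up to polylogarithmic factors with LDPC decoders.

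Bounding communication by the ranks of submatrices is Thompson's method \cite{Thompson}. In \cite{BK16} it is applied through Lemma~3, which asserts that complementary submatrices of the polar transform have ranks summing to at least $N/2$. That assertion is incorrect. Taking all rows and no columns gives the sum $0$, and Example~\ref{ex:sharp} gives $(1/4+o(1))N$ with both rows and columns split evenly. Our proofs do not use it. They restore the order of growth claimed in \cite[Theorem~1]{BK16}, though not its explicit constants.

The recursion of Section~\ref{sec:enc} is Ar{\i}kan's erasure recursion \cite{Arikan}, applied to arbitrary sets in place of random ones. Ju, Zhang and Solomonik \cite{JZS} compress index sets in a related way to bound ranks in Kronecker products. In Section~\ref{sec:dec} we combine standard monomials with a correlation inequality, an idea used by Nie and Wang \cite{NieWang} for Hilbert functions. We also rely on the description of information sets by Hassani, Mori, Tanaka and Urbanke \cite{HMTU}. Averaging over shifted tilings, in Appendix~\ref{app:cut}, follows Grover \cite{Grover}.

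Our mesh uses the geometric sum of routing distances familiar from \cite{ThompsonKung}, and is controlled like an instruction systolic array \cite{ISA}. Our decoder uses the simplified successive cancellation of Alamdar-Yazdi and Kschischang \cite{SSC}, together with an estimate from its latency analysis by Mondelli \emph{et al.}~\cite{MHCG}.

\section{Computational Model}\label{sec:model}

A circuit in the Thompson model \cite{Thompson,BK16} occupies $A$ squares of the unit grid and runs deterministically for $T$ clock cycles. A \emph{site} is a pair consisting of an occupied square and a cycle. Each site is active or idle. If $q$ is the fraction of active sites, the energy is their number, $E=qAT$. The lower bounds use only the following properties, in which $\beta$ is a constant.

\begin{itemize}
\item[(M1)] A square retains at most $\beta$ bits from one cycle to the next. In a cycle, an active square sends one bit, which may be ignored, through each of its sides, and an idle square sends none. A bit may cross a whole wire in one cycle, in which case every square of the wire is active.
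\item[(M2)] Each input symbol is delivered once, and each output bit is produced once, at a site fixed in advance. We call these events \emph{terminals}. A site has at most $\beta$ terminals.
\item[(M3)] The set of active sites is fixed in advance.
\end{itemize}

Property (M3) prevents a circuit from signalling by silence. It can always be enforced by declaring every site active. Hence our bounds on $AT^2$ do not need (M3), and without it each bound $E=\Omega(N^{3/2})$ still yields $AT=\Omega(N^{3/2})$.

\begin{defn}
Let the sites be partitioned into sets called \emph{regions}. The \emph{traffic} of the partition is the number of bits that pass from one region to another. We count one bit for each active site and each adjacent site of the same cycle in another region. We count $\beta$ bits whenever a square changes region between consecutive cycles.
\end{defn}

The outputs produced in any set of sites are determined by the inputs delivered there and the bits that enter the set. The following lemma takes the place of Thompson's bisection lemma.

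\begin{lem}\label{lem:cut}
Fix $\epsilon,c\in(0,1]$. Suppose that a circuit has at most $2N$ terminals, and that every partition with at most $\epsilon N$ terminals per region has traffic at least $cN$. Then $E=\Omega(N^{3/2})$ and $AT^2=\Omega(N^2)$.
\end{lem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:cut}.
\end{IEEEproof}

\section{Lower Bound for Polar Encoders}\label{sec:enc}

We will show that dividing an encoder into small regions always creates linear traffic. The main step is the rank inequality of Lemma~\ref{lem:main}.

\subsection{Crossing Rank}

\begin{defn}
A \emph{kernel} is an invertible $\ell\times\ell$ binary matrix $G$ with $\ell\ge2$. It is \emph{connected} if the bipartite graph joining row $a$ to column $i$ whenever $G(a,i)=1$ is connected. We put $G_n=G^{\otimes n}$, with $G_0=[1]$, and index its $N=\ell^n$ rows and columns by $[\ell]^n$.
\end{defn}

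Ar{\i}kan's kernel $F=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$ is connected. We label its rows and columns $0,1$, so that $F_n(b,v)=1$ exactly when $v\le b$ coordinatewise. The bit-reversal permutation of \cite{Arikan} only renames terminals, and we omit it.

\begin{defn}
The \emph{crossing rank} of a family $\mathcal S=(S_1,\dots,S_m)$ of subsets of $[\ell]^n$, not necessarily disjoint, is
\[
\kappa(\mathcal S)=\min\ \frac1N\sum_{j=1}^m\rank G_n(S_j,\bar C_j),
\]
where the minimum is over pairwise disjoint sets $C_1,\dots,C_m\subseteq[\ell]^n$.
\end{defn}

Write $p_j=\mu(S_j)$. The rows of $G_n$ are independent, so $\rank G_n(S_j,\bar C_j)\ge|S_j|-|C_j|$. Therefore
\begin{equation}\label{eq:trivial}
\kappa(\mathcal S)\ge\max\Big\{0,\ \sum_jp_j-1\Big\}.
\end{equation}
For disjoint sets $S_j$ this says nothing. We will split the family repeatedly so that a constant fraction of its descendants have total density well above $1$.

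\begin{defn}
Let $n\ge1$ and fix an ordering of the columns of $G$. For $X\subseteq[\ell]$, let $g(X)$ be the set of pivot columns of $G(X)$, that is, the columns not spanned by earlier ones. For $S\subseteq[\ell]^n$ and $z\in[\ell]^{n-1}$, let $S[z]=\{a:(a,z)\in S\}$. The \emph{children} of $S$ are
\[
S^i=\{z\in[\ell]^{n-1}: i\in g(S[z])\},\qquad i\in[\ell].
\]
The children of a family are $\mathcal S^i=(S_1^i,\dots,S_m^i)$.
\end{defn}

Put $p_j^i=\mu(S_j^i)$, and let $\eta_j$ be the fraction of $z$ for which $S_j[z]$ is neither empty nor all of $[\ell]$. Since $|g(X)|=|X|$, every ordering gives
\begin{equation}\label{eq:children}
\frac1\ell\sum_ip_j^i=p_j,\qquad |p_j^i-p_j|\le\eta_j\le\ell p_j .
\end{equation}

\begin{lem}\label{lem:rec}
For every ordering, $\kappa(\mathcal S)\ge\frac1\ell\sum_i\kappa(\mathcal S^i)$.
\end{lem}
\begin{IEEEproof}
Fix $S$ and $C$. The row space of $G(S[z])$ has an echelon basis $v_{z,i}$, $i\in g(S[z])$, where $v_{z,i}$ is $1$ in column $i$ and $0$ in all earlier columns. The vectors $v_{z,i}\otimes G_{n-1}(\{z\})$ form a basis of the row space of $G_n(S)$. Group them by $i$, and group the columns by their first coordinate. The resulting matrix is block triangular with diagonal blocks $G_{n-1}(S^i)$. It stays block triangular when the columns in $C$ are deleted, so
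\[
\rank G_n(S,\bar C)\ge\sum_i\rank G_{n-1}\big(S^i,\{z:(i,z)\notin C\}\big).
\]
Sum this over the pairs $(S_j,C_j)$. For each $i$ the sets $\{z:(i,z)\in C_j\}$ are pairwise disjoint, and the claim follows.
\end{IEEEproof}

\subsection{Rank Properties of Ar{\i}kan's Generator Matrix}

For the kernel $F$, two sets suffice.

\begin{lem}\label{lem:F}
For all $S_1,S_2,C\subseteq\{0,1\}^n$,
\[
\rank F_n(S_1,\bar C)+\rank F_n(S_2,C)\ge\frac{|S_1||S_2|}{N}.
\]
\end{lem}
\begin{IEEEproof}
We show $\kappa(S_1,S_2)\ge p_1p_2$ by induction. For $n=0$ this is \eqref{eq:trivial}. For $n\ge1$, place column $0$ first. Then $g(X)=\{0\}$ for both singletons $X$, so $p_j^0=p_j+\eta_j/2$ and $p_j^1=p_j-\eta_j/2$. By Lemma~\ref{lem:rec},
\[
\kappa(S_1,S_2)\ge\tfrac12\big(p_1^0p_2^0+p_1^1p_2^1\big)=p_1p_2+\tfrac14\eta_1\eta_2\ge p_1p_2 .
\]
\end{IEEEproof}

When $S_1$ and $S_2$ bisect the rows, the bound is $N/4$. This constant is optimal.

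\begin{example}\label{ex:sharp}
Let $s=2^k$, $m=\lfloor s\ln2\rfloor$ and $n=km$. Divide each index into $m$ blocks of length $k$, and let $S$ consist of the indices with no zero block. Then $F_n(\bar S,S)=0$. The rows of $F_k$ with nonzero index span the even-weight vectors, and the even-weight vectors that vanish at position $0$ form a space of dimension $s-2$. The $m$th tensor power of this space lies in the row space of $F_n(S)$ and vanishes on $\bar S$. As $k\to\infty$ we get
\[
\rank F_n(S,\bar S)\le(s-1)^m-(s-2)^m=\big(\tfrac14+o(1)\big)N,\qquad |S|=\big(\tfrac12+o(1)\big)N.
\]
Moving $o(N)$ rows and columns makes both splits exactly even and changes the rank sum by $o(N)$.
\end{example}

\subsection{Rank Properties of Connected Kernels}

Lemma~\ref{lem:F} fails for general connected kernels. If two rows of $G$ have disjoint supports, they give two sets of density $1/\ell$ with crossing rank $0$. We therefore use many small sets. The first step is a substitute for the all-one column of $F$.

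\begin{lem}\label{lem:bias}
Let $G$ be connected, and let $\hat p_j^{\,i}$ be the value of $p_j^i$ when column $i$ is placed first. There is a probability distribution $w$ on $[\ell]$, depending only on $G$, such that $\sum_iw(i)\hat p_j^{\,i}\ge p_j+\eta_j/\ell^2$ for every $j$.
\end{lem}
\begin{IEEEproof}
Choose a uniform row of $G$, then a uniform column in its support, and let $w$ be the law of this column. Let $\Gamma(X)$ be the union of the supports of the rows in $X$. A column placed first belongs to $g(X)$ exactly when it belongs to $\Gamma(X)$. Thus $\sum_iw(i)\hat p_j^{\,i}$ is the average over $z$ of $w(\Gamma(S_j[z]))$.

If $X$ is empty or full, $w(\Gamma(X))=|X|/\ell$. Otherwise, by connectivity, the support of some row outside $X$ meets $\Gamma(X)$, and so $w(\Gamma(X))\ge|X|/\ell+1/\ell^2$.
\end{IEEEproof}

\begin{lem}\label{lem:main}
Let $G$ be connected and $0<R\le1$. Put $\delta=1/(4\ell^3)$ and $M=(4/R)^{1/\delta}$. If $p_j\le1/M$ for all $j$ and $\sum_jp_j\ge R$, then
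\[
\kappa(\mathcal S)\ge\exp(-4\ell^3M).
\]
\end{lem}
\begin{IEEEproof}
For an arbitrary family define the potential
\[
\Psi(\mathcal S)=\exp\Big(\lambda\sum_jf(p_j)\Big),\qquad f(p)=(1+Mp)^{1-\delta}-1,\qquad\lambda=2\ell^2 .
\]
The hypotheses on the $p_j$ will be used only in Step 3.

\emph{Step 1: for $n\ge1$, some ordering satisfies $\frac1\ell\sum_i\Psi(\mathcal S^i)\ge\Psi(\mathcal S)$.}
For $t>-1$ we have $(1+t)^\delta\le1+\delta t$, and hence
\[
(1+t)^{1-\delta}\ge\frac{1+t}{1+\delta t}\ge(1+t)(1-\delta t)=1+(1-\delta)t-\delta t^2 .
\]
Put $y_j=1+Mp_j$, $d_j=M\eta_jy_j^{-\delta}$ and $d=\sum_jd_j$. Taking $t=M(p_j^i-p_j)/y_j$ and using \eqref{eq:children} gives, for every ordering,
\begin{equation}\label{eq:taylor}
f(p_j^i)-f(p_j)\ge(1-\delta)My_j^{-\delta}(p_j^i-p_j)-e_j,\qquad e_j=\delta M^2\eta_j^2y_j^{-1-\delta}.
\end{equation}
Since $M\eta_j\le\ell y_j$ and $y_j\ge1$, the error term satisfies both $e_j\le\delta\ell d_j$ and $e_j\le\delta d_j^2$.

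Let $\Delta_i=\sum_j(f(p_j^i)-f(p_j))$. Draw $i$ from $w$ and place it first. By Lemma~\ref{lem:bias}, \eqref{eq:taylor} and the first bound on $e_j$, the expectation of $\Delta_i$ is at least
\[
\Big(\frac{1-\delta}{\ell^2}-\delta\ell\Big)d\ge\frac{d}{2\ell^2}=\frac d\lambda .
\]
So we can fix an ordering whose first column $i$ has $\lambda\Delta_i\ge d$. For this ordering, \eqref{eq:children}, \eqref{eq:taylor} and the second bound on $e_j$ give $\frac1\ell\sum_i\Delta_i\ge-\delta d^2$. Apply $e^t\ge1+t+t^2/2$ to the first column, where $t\ge0$, and $e^t\ge1+t$ to the others. This yields
\[
\frac1\ell\sum_ie^{\lambda\Delta_i}\ge1-\lambda\delta d^2+\frac{d^2}{2\ell}=1,
\]
which is the claim.

\emph{Step 2: every family with $r=\sum_jp_j\le2\ell$ satisfies}
\begin{equation}\label{eq:pot}
\kappa(\mathcal S)\ge\big(\Psi(\mathcal S)-e^{\lambda f(1)}\big)\exp(-4\ell^3M).
\end{equation}
Since $f(p)\le Mp$, we have $\Psi(\mathcal S)\le\exp(4\ell^3M)$, so the right side is at most $1$. Thus \eqref{eq:trivial} settles the case $r\ge2$. For $r<2$ we use induction on $n$. If $n=0$, at most one $p_j$ equals $1$ and the others vanish, so the right side is not positive. If $n\ge1$, each child has total density at most $\ell r\le2\ell$ and therefore satisfies \eqref{eq:pot}. Average over the children for the ordering of Step~1, and apply Lemma~\ref{lem:rec}.

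\emph{Step 3: conclusion.} By \eqref{eq:trivial} we may assume $r<2$. Concavity gives $f(p)\ge(2^{1-\delta}-1)Mp\ge Mp/2$ on $[0,1/M]$. Also $f(1)\le M^{1-\delta}=MR/4$. With $t=\lambda MR/4\ge1$, the first factor in \eqref{eq:pot} is at least $e^{2t}-e^t\ge1$.
\end{IEEEproof}

\subsection{Area, Time and Energy of Encoders}

\begin{defn}
An \emph{encoder} with kernel $G$ and information set $\cA\subseteq[\ell]^n$ is a circuit that maps $u(\cA)$ to $x=u(\cA)G_n(\cA)$. Its rate is $|\cA|/N$.
\end{defn}

We take the frozen bits to be zero. Other values add a fixed vector to $x$, which affects none of the lower bounds.

\begin{thm}\label{thm:enc}
Fix a connected kernel $G$ and $0<R\le1$. Under (M1)--(M3), every encoder with kernel $G$ and rate at least $R$ satisfies
\[
AT^2=\Omega(N^2)\qquad\text{and}\qquad E=\Omega(N^{3/2}),
\]
with constants depending only on $\ell$, $R$ and $\beta$.
\end{thm}
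\begin{IEEEproof}
Take $M$ from Lemma~\ref{lem:main}, and consider a partition with at most $N/M$ terminals per region. Let region $j$ read $u(S_j)$ and produce $x(C_j)$. Fix the inputs outside this region. As $u(S_j)$ varies, $x(\bar C_j)$ takes $2^{\rank G_n(S_j,\bar C_j)}$ values, and it is determined by the bits leaving region $j$. The traffic is therefore at least
\[
\sum_j\rank G_n(S_j,\bar C_j)\ge N\exp(-4\ell^3M).
\]
Now apply Lemma~\ref{lem:cut}.
\end{IEEEproof}

For Ar{\i}kan's kernel, Lemma~\ref{lem:F} gives a much better constant. Under the conventions of \cite{BK16}, each input has its own node, and the input nodes can be bisected by cutting $\omega\le2\sqrt A$ wires, which carry at most $2\omega T$ bits. If $|\cA|=RN$ is even, then $2\omega T\ge R^2N/4$, and so
\[
AT^2\ge\frac{R^4N^2}{256}.
\]

\section{Lower Bound for Polar Decoders}\label{sec:dec}

In this section the kernel is $F$, and $W$ is a binary memoryless symmetric (BMS) channel with capacity $0<I(W)<1$. For a binary string $a$, let $W^a$ be the corresponding synthetic channel, and let $Z$ denote the Bhattacharyya parameter. Each $W^a$ is again BMS, and
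\begin{equation}\label{eq:Z}
Z(W^1)=Z(W)^2,\qquad Z(W^0)\ge Z(W),\qquad I(W)+Z(W)\ge1;
\end{equation}
see \cite{Arikan,HMTU}.

\begin{defn}
A \emph{standard polar code} for $W$ has as its information set $\cA$ the $|\cA|$ strings $i\in\{0,1\}^n$ with smallest $Z(W^i)$. A \emph{decoder} is any circuit whose input symbols are the $N$ channel outputs $y$ and whose outputs form an estimate of $u(\cA)$. Its \emph{success probability} is the probability that the whole estimate is correct when $u(\cA)$ is uniform.
\end{defn}

\subsection{Information Missing from a Region}

For $S\subseteq\cA$ and $C\subseteq\{0,1\}^n$, define
\[
h(S,C)=\dim\{u(S):u\text{ is supported on }\cA,\ (uF_n)(C)=0\}.
\]
Given $x(C)$, the vector $u(S)$ is uniform on $2^{h(S,C)}$ values.

We split each index into a prefix $a\in\{0,1\}^k$ and a suffix $b\in\{0,1\}^{n-k}$. A \emph{ball} is a set of the form $\{b:\wt(b)\ge w\}$. A set of strings is \emph{increasing} if it is closed under changing zeros to ones.

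\begin{lem}\label{lem:lead}
Let $\cA'=P\times B$, where $P\subseteq\{0,1\}^k$ and $B$ is a ball. For every $C$ there is a set $D\subseteq P\times\{0,1\}^{n-k}$ with $|D|\le|C|$, all of whose sections $\{b:(a,b)\in D\}$ are increasing, such that
\[
h(S,C)\ge|(S\cap\cA')\setminus D|-|\cA'\setminus\cA|\qquad\text{for all }S\subseteq\cA .
\]
\end{lem}
\begin{IEEEproof}
Order the pairs $(a,b)$ first by $\wt(b)$, then lexicographically by $b$, and then by $a$. The \emph{leading index} of a nonzero vector is the least element of its support. Let $\mathcal V$ be the space of vectors $u$ supported on $P\times\{0,1\}^{n-k}$ with $(uF_n)(C)=0$. Let $D$ consist of the elements of $P\times\{0,1\}^{n-k}$ that are not leading indices of vectors in $\mathcal V$. There are exactly $\dim\mathcal V$ leading indices, so $|D|\le|C|$.

Suppose that $u\in\mathcal V$ has leading index $(a,b)$ and that $b_i=1$. The entrywise product of two rows of $F_n$ is the row indexed by the coordinatewise minimum of their indices. Multiply $uF_n$ entrywise by the row whose index has a single zero, at suffix position $i$. The product still vanishes on $C$. It equals $u'F_n$, where $u'$ is obtained by clearing suffix position $i$ in each index of the support of $u$ and adding the results. Thus $u'\in\mathcal V$.

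Clearing position $i$ preserves the order among indices that have a one there. It fixes the other indices of the support, all of which exceed $(a,b)$. Hence the leading index of $u'$ is $(a,b)$ with position $i$ cleared. This shows that the sections of $D$ are increasing.

For each element of $(S\cap\cA')\setminus D$, choose a vector of $\mathcal V$ with that leading index. These vectors are supported on $\cA'$, because the order compares weights first. Their restrictions to $S$ are independent. Requiring a linear combination of them to vanish on $\cA'\setminus\cA$ lowers the dimension by at most $|\cA'\setminus\cA|$.
\end{IEEEproof}

Next we show that small increasing sets of bounded total density leave a constant part of a ball uncovered. Let $b$ be uniform on a cube, and obtain $b'$ by flipping each bit independently with probability $\nu\in(0,1/2)$. We use three classical facts.
\begin{itemize}
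\item Decreasing events are positively correlated under any product measure (Harris \cite{Harris}).
\item For any set $D$, the function $\phi(b)=\Pr[b'\in D\mid b]$ satisfies $\mathbb E\phi^2\le\mu(D)^{1+\zeta}$, where $1+\zeta=2/(1+(1-2\nu)^2)>1$ (hypercontractivity \cite[Ch.~9]{ODonnell}).
\item There is an absolute constant $c_0$ such that $\Pr[b\in B,\ b'\notin B]\le c_0\sqrt\nu$ for every ball $B$ (a case of Peres's theorem \cite[Sec.~5.5]{ODonnell}).
\end{itemize}

\begin{lem}\label{lem:cover}
For all $\rho\in(0,1]$ and $\Lambda\ge1$ there are $\theta,\gamma\in(0,1)$ such that the following holds in every dimension. If $B$ is a ball with $\mu(B)\ge\rho$, and $D_1,\dots,D_m$ are increasing sets with $\mu(D_j)\le\theta$ and $\sum_j\mu(D_j)\le\Lambda$, then $\mu(B\setminus\bigcup_jD_j)\ge\gamma$.
\end{lem}
\begin{IEEEproof}
Put $\gamma=(\rho/4)4^{-4\Lambda/\rho}$. Choose $\nu$ with $c_0\sqrt\nu\le\gamma$, and then $\theta$ with $4\Lambda\theta^\zeta\le\rho/4$. Let $\phi_j(b)=\Pr[b'\in D_j\mid b]$. By Markov's inequality and hypercontractivity,
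\[
\Pr\Big[\max_j\phi_j>\tfrac12\Big]\le4\sum_j\mathbb E\phi_j^2\le4\Lambda\theta^\zeta\le\frac\rho4,
\qquad
\Pr\Big[\sum_j\phi_j>\frac{4\Lambda}\rho\Big]\le\frac\rho4 .
\]
So with probability at least $\rho/2$, the point $b$ lies in $B$ and avoids both events. Given such a $b$, the law of $b'$ is a product measure. Harris's inequality, with $1-t\ge4^{-t}$ on $[0,1/2]$, gives
\[
\Pr\Big[b'\notin\bigcup_jD_j\ \Big|\ b\Big]\ge\prod_j(1-\phi_j(b))\ge4^{-4\Lambda/\rho}.
\]
Thus $\Pr[b\in B,\ b'\notin\bigcup_jD_j]\ge2\gamma$. Subtracting $\Pr[b\in B,\ b'\notin B]\le\gamma$ proves the lemma, since $b'$ is uniform.
\end{IEEEproof}

\subsection{Structure of the Information Set}

We will apply Lemma~\ref{lem:lead} to a number of regions proportional to $2^k$, and each of them loses $|\cA'\setminus\cA|$. So this error must be much smaller than $2^{-k}N$. We use the following result \cite[Theorem~3 and (13)]{HMTU}, in which $Q$ is the standard Gaussian tail function. For a BMS channel with $0<Z(W)<1$, a real $t$, any sequence $\tau_n=n/2+t\sqrt n/2+o(\sqrt n)$, and $i$ uniform on $\{0,1\}^n$,
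\begin{equation}\label{eq:HMTU}
\lim_{n\to\infty}\Pr\big[Z(W^i)\le2^{-2^{\tau_n}}\big]=I(W)Q(t).
\end{equation}

\begin{lem}\label{lem:shape}
Fix $0<R\le1$ and a sufficiently large $k$. For all sufficiently large $n$ there are a set $P\subseteq\{0,1\}^k$ with $\mu(P)\ge I(W)/2$ and a ball $B\subseteq\{0,1\}^{n-k}$ with $\mu(B)\ge R/3$ such that every standard polar code of rate at least $R$ has
\[
|(P\times B)\setminus\cA|\le4^{-k}N.
\]
\end{lem}
\begin{IEEEproof}
Let $P=\{a:Z(W^a)\le4^{-k}\}$. By \eqref{eq:HMTU} with $t=-1$, we have $\mu(P)\ge I(W)/2$ for large $k$.

Now choose $t$ with $Q(t)=R/2$ and put $\tau_n=n/2+t\sqrt n/2$. Call an index $i$ \emph{strong} if $Z(W^i)\le2^{-2^{\tau_n}}$. The density of strong indices tends to $I(W)R/2<R$, so for large $n$ they all lie in $\cA$. By \eqref{eq:Z}, $Z(W^{ab})\ge Z(W)^{2^{k+\wt(b)}}$. Hence the suffix of every strong index lies in the ball
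\[
B=\big\{b:\wt(b)\ge\tau_n-k-\log_2\log_2(1/Z(W))\big\}.
\]
The central limit theorem gives $\mu(B)\to R/2$.

Fix $a\in P$ and apply \eqref{eq:HMTU} to $W^a$ with $n-k$ steps. The density of suffixes $b$ with $(a,b)$ strong tends to $I(W^a)R/2$. So the density of those $b\in B$ with $(a,b)$ not strong tends to $(1-I(W^a))R/2$, which is at most $4^{-k}/2$ by \eqref{eq:Z}. Summing over the finitely many $a\in P$ completes the proof.
\end{IEEEproof}

\subsection{Area, Time and Energy of Decoders}

\begin{thm}\label{thm:dec}
Fix a BMS channel $W$ with $0<I(W)<1$, and fix $0<R\le1$. Under (M1)--(M3), decoders for standard polar codes of rate at least $R$ with success probability at least $2^{-o(N)}$ satisfy
\[
AT^2=\Omega(N^2)\qquad\text{and}\qquad E=\Omega(N^{3/2}).
\]
\end{thm}
\begin{IEEEproof}
Write $I=I(W)$. Take $\theta$ and $\gamma$ from Lemma~\ref{lem:cover} with $\rho=R/3$ and $\Lambda=4/I$. Then fix $k$ so large that Lemma~\ref{lem:shape} applies and $6\cdot2^{-k}/\theta\le I\gamma/8$. Let $\cA'=P\times B$ be given by that lemma, and put $\epsilon=\theta2^{-k}$.

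Consider a partition with at most $\epsilon N$ terminals per region. As long as two regions each have at most $\epsilon N/2$ terminals, merge them. This does not increase the traffic, and it leaves $m$ regions with $m+1\le4/\epsilon+2\le6/\epsilon$. Let region $j$ read $y(C_j)$ and estimate $u(S_j)$. Let $D_j$ be the set that Lemma~\ref{lem:lead} assigns to $C_j$.

Each section of each $D_j$ has density at most $|C_j|/2^{n-k}\le\theta$. The sum of these densities over all $j$ and all $a\in P$ is at most $2^k$. Since $|P|\ge I2^k/2$, at least $I2^k/4$ prefixes in $P$ have sections of total density at most $\Lambda$. Applying Lemma~\ref{lem:cover} to each of them gives $|\cA'\setminus\bigcup_jD_j|\ge I\gamma N/4$. The sets $S_j$ partition $\cA$, so Lemma~\ref{lem:lead} yields
\[
\sum_jh(S_j,C_j)\ge\Big|\cA'\setminus\bigcup_jD_j\Big|-(m+1)|\cA'\setminus\cA|
\ge\Big(\frac{I\gamma}4-\frac{6\cdot4^{-k}}{\epsilon}\Big)N\ge\frac{I\gamma}8N .
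\]

Suppose that $t_j$ bits enter region $j$, and condition on $x(C_j)$ and $y(C_j)$. The region can then produce at most $2^{t_j}$ different estimates. Because the channel is memoryless, $u(S_j)$ is still uniform on $2^{h(S_j,C_j)}$ values. The success probability is thus at most $2^{t_j-h(S_j,C_j)}$, so $t_j\ge h(S_j,C_j)-o(N)$. As $m$ is bounded, the traffic is at least $I\gamma N/16$ for large $N$. Lemma~\ref{lem:cut} completes the proof.
\end{IEEEproof}

The same proof covers Reed--Muller codes of rate at least $R$, with the generator matrix taken from $F_n$. There $\cA$ is itself a ball, so one takes $k=0$ and $\cA'=\cA$, and the error term vanishes.

\section{Upper Bounds}\label{sec:upper}

\subsection{Encoding on a Mesh of Constant-Size Cells}

The mesh of \cite{BK16} attaches an address to each message. The pattern of communication is known in advance, so we can omit the addresses and store the control outside the mesh.

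\begin{thm}\label{thm:mesh}
Fix $\ell$. Let $H$ be an $N\times N$ Kronecker product of kernels of size at most $\ell$. Then $u\mapsto uH$ is computed by a circuit satisfying (M1)--(M3) with $A=O(N)$ and $T=O(\sqrt N)$. In particular, every polar code with a fixed kernel has an encoder with $AT^2=O(N^2)$ and $E=O(N^{3/2})$.
\end{thm}
\begin{IEEEproof}
Split the product as $H=H_1\otimes H_2$, with both sizes $O(\sqrt N)$. Arranged as an array $U$, the input must be mapped to $H_1^{\mathsf T}UH_2$. Give each entry a cell with a data bit, a moving bit and an accumulator. We first multiply every row by $H_2$, one Kronecker factor at a time.

A factor $G$ acts on a row by a matrix $I\otimes G\otimes I_d$, where $d$ is the product of the sizes of the later factors. The nonzero entries of this matrix lie on the diagonals with offsets $td$, $|t|<\ell$. For each $t$, copy the data bits to the moving bits and shift these by $td$ places. Add them to the accumulators at the positions where that diagonal has a one. Finally, transfer the accumulators to the data bits and clear them. This takes $O(\ell^2d)$ steps. The values of $d$ at least double from one factor to the next, so all factors together take $O(\sqrt N)$ steps.

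In each step a cell executes one of a constant number of instructions, which depends only on its column and the step. Store the instructions for a column above it, in a shift register of constant width and height $O(\sqrt N)$. Pass them down the column by one cell per step. Row $r$ then runs $r$ steps late, which is harmless because the rows do not interact.

Multiplication by $H_1^{\mathsf T}$ is done afterwards in the same way, with registers to the left of the array. The total area is $O(N)$ and the total time is $O(\sqrt N)$. Declaring every site active gives $E=AT=O(N^{3/2})$. For an encoder, the frozen inputs are wired to constants.
\end{IEEEproof}

\subsection{Decoding}

Successive cancellation works with likelihood ratios, and moving $N$ of these across the circuit at $O(\log N)$ bits each would exceed our budget. We compute most of them locally and move only a polynomially small fraction.

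\begin{thm}\label{thm:decupper}
Fix a BMS channel $W$ with finite output alphabet. Let $\cA\subseteq\{0,1\}^n$ satisfy $\sigma=\sum_{i\in\cA}Z(W^i)\le1/2$. There is a decoder satisfying (M1)--(M3) with area $O(N)$, energy $O(N^{3/2})$ and block error probability at most $2\sigma+2/N$. If the circuit is to output the codeword $x$ in place of $u(\cA)$, energy $O(N^{1.48})$ suffices.
\end{thm}
\begin{IEEEproof}
Let $k=\lfloor n/8\rfloor$ and $L=2^k$. Write $u$ as an $L\times(N/L)$ array $U$ with rows indexed by prefixes, and put $V=UF_{n-k}$. In the same arrangement, each column of $x$ is the length-$L$ polar transform of the corresponding column of $V$. Call a prefix $a$ \emph{frozen} if no index in $\cA$ begins with it. Call any other prefix \emph{good} if $Z(W^a)\le N^{-2}$, and \emph{mixed} otherwise.

We recover the rows of $V$ in lexicographic order. A frozen row is zero. For any other row $a$, we compute in each column $s$ the log-likelihood ratio (LLR) of $V(a,s)$ for the channel $W^a$. This uses only the channel outputs and the earlier entries of $V$ in column $s$. In a good row, we decide each entry from the sign of its LLR. In a mixed row, we collect the $N/L$ LLRs, run successive cancellation of length $N/L$, and return the re-encoded row to the columns.

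\emph{Error probability.} We compute each LLR used in a decision to within $1$. If all earlier decisions are right, a wrong decision requires the exact LLR $\xi$, signed toward the true bit, to be at most $1$. By channel symmetry the law of $\xi$ does not depend on the transmitted word, and $\mathbb Ee^{-\xi/2}$ is the Bhattacharyya parameter $Z$ of the relevant synthetic channel. So $\Pr[\xi\le1]\le e^{1/2}Z\le2Z$. A union bound over the decisions gives at most $2\sigma+2N\cdot N^{-2}$.

\emph{Number of mixed rows.} If $a$ is mixed, some $(a,b)\in\cA$ has $Z(W^a)^N\le Z(W^{ab})\le1/2$. Hence $N^{-2}<Z(W^a)\le1-1/(2N)$. By \cite[Lemma~1]{MHCG}, for each fixed $\alpha>1$ the fraction of $a\in\{0,1\}^k$ with $Z(W^a)\in[2^{-\alpha k},1-2^{-\alpha k}]$ is $O(2^{-k/4.714})$. Taking $\alpha=17$ shows that there are $O(L^{4/5})$ mixed rows.

\emph{Energy.} Appendix~\ref{app:dec} carries out this procedure, and then computes $x$, on a mesh of area $O(N)$ with energy
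\begin{equation}\label{eq:cost}
\big(NL^2+L^{4/5}(N/L)\sqrt N\big)(\log N)^{O(1)}=N^{3/2-1/40}(\log N)^{O(1)}=O(N^{1.48}).
\end{equation}
Since $F^2=I$, we have $U=VF_{n-k}$. In the layout of the appendix this map is a Kronecker product of copies of $F$ and of the $2\times2$ identity. Theorem~\ref{thm:mesh} computes it in place with energy $O(N^{3/2})$.
\end{IEEEproof}

Standard polar codes of fixed rate $0<R<I(W)$ have $\sigma\to0$ \cite{Arikan}. For finite-output channels with $I(W)<1$, their least decoding energy is therefore $\Theta(N^{3/2})$. The last sentence of Theorem~\ref{thm:decupper} shows that Theorem~\ref{thm:dec} depends on the requirement to output $u(\cA)$. It does not extend to systematic coding, where the message is a part of $x$.

\section{Generalized Polar Codes with Disconnected Kernels}\label{sec:gen}

We can now say exactly which kernels have cheaper encoders.

\begin{cor}\label{cor:dich}
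Fix a kernel $G$ and $0<R\le1$, and take any information sets of rate at least $R$. If $G$ is connected, the least encoding energy under (M1)--(M3) is $\Theta(N^{3/2})$. Otherwise it is $O(N^{1+\frac12\log_\ell\ell_*})$, where $\ell_*<\ell$ is the largest number of rows in a component of $G$.
\end{cor}
\begin{IEEEproof}
The first claim combines Theorems~\ref{thm:enc} and~\ref{thm:mesh}. If $G$ is disconnected, then up to permutations it is the direct sum of its components, which are square because $G$ is invertible. So $G_n$ is a permuted direct sum of Kronecker products of components. These products have sizes at most $\ell_*^n$, and their sizes sum to $N$. One mesh for each of them gives $A=O(N)$ and $T=O(\ell_*^{n/2})$.
\end{IEEEproof}

\begin{example}
No column permutation of the $3\times3$ kernel $F\oplus[1]$ is upper triangular, so this kernel polarizes \cite{KSU}. Its codes can be encoded with energy $O(N^{1.32})$. Thus some polarizing kernels do beat the exponent $3/2$, a possibility raised in \cite[Section~IX]{BK16}, but only disconnected ones.
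\end{example}

\section{Energy and the Gap to Capacity}\label{sec:gap}

Fix a finite-output BMS channel with $0<I(W)<1$, and fix $0<p<1/4$. Let $N(\chi)$ be the least block length at which a standard polar code of rate at least $(1-1/\chi)I(W)$ has $\sum_{i\in\cA}Z(W^i)\le p$. It is known that $N(\chi)=\Omega(\chi^{3.579})$ and $N(\chi)=O(\chi^{4.714})$ \cite{HAU,MHU}. Our four theorems hold uniformly for rates at least $I(W)/2$, and so give the following.

\begin{cor}
For these codes, under (M1)--(M3), the least encoding energy and the least energy of a decoder with block error probability at most $3p$ are both $\Theta(N(\chi)^{3/2})$ as $\chi\to\infty$. In particular they are $\Omega(\chi^{5.368})$ and $O(\chi^{7.071})$.
\end{cor}

The remaining gap comes entirely from the estimates of $N(\chi)$, and sharper estimates can be substituted directly.

\section{Future Work}\label{sec:future}

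The constants in Lemma~\ref{lem:main} and Theorem~\ref{thm:dec} decay very quickly as $R\to0$, whereas Lemma~\ref{lem:F} loses only a factor $R^2$. We do not know whether a polynomial dependence on $R$ holds for the encoders of every connected kernel. We also do not know the exact energy when the activity depends on the data and $q\to0$.

The decoder of Theorem~\ref{thm:decupper} is slow, and it does not attain the bound on $AT^2$. Decoder lower bounds for other kernels remain open, as does the optimal energy exponent for recovering only the codeword.

\appendices

\section{Proof of Lemma~\ref{lem:cut}}\label{app:cut}

Let $s=\lfloor\sqrt{c\epsilon N/(8\beta)}\rfloor$, which is positive for large $N$. Tile the plane by $s\times s$ tiles, shifted by $(t,t)$ with $t$ uniform in $[s]$. A given side of a unit square lies on a tile boundary with probability $1/s$. Active sites send at most $4E$ bits in all, so for some shift at most $4E/s$ bits pass between tiles.

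In one cycle a tile has at most $\beta s^2\le\epsilon N/2$ terminals. Divide the cycles of each tile into intervals, closing an interval as soon as it contains at least $\epsilon N/2$ terminals. Let each tile and interval form a region. Every region has at most $\epsilon N$ terminals. At most $4/\epsilon$ intervals are closed in total, and each closing adds at most $\beta s^2$ to the traffic. Therefore
\[
cN\le\frac{4E}s+\frac{4\beta s^2}\epsilon\le\frac{4E}s+\frac{cN}2,
\]
and $E\ge cNs/8=\Omega(N^{3/2})$.

If $T\ge\sqrt N$, then $AT^2\ge ET=\Omega(N^2)$. Suppose that $T<\sqrt N$. Then for large $N$ each square has at most $\beta\sqrt N\le\epsilon N$ terminals in all. The adjacency graph of the occupied squares is planar. Weight each square by its number of terminals.

By the planar separator theorem \cite{LT}, deleting $O(\sqrt A)$ vertices from a weighted planar graph on at most $A$ vertices leaves components that each have at most $2/3$ of the weight. Apply this repeatedly to components of weight above $\epsilon N$. The number of applications is bounded in terms of $\epsilon$, so $O(\sqrt A)$ squares are deleted. Make each remaining component and each deleted square a region, for all $T$ cycles. The traffic is $O(T\sqrt A)$ and is at least $cN$. Hence $AT^2=\Omega(N^2)$.

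\section{Mesh Implementation of the Decoder}\label{app:dec}

\emph{Layout.} Split the strings $a$ and $s$ into nearly equal halves, $a=a'a''$ and $s=s's''$. Place cell $(a,s)$ in mesh row $s'a'$ and mesh column $s''a''$. It stores the channel output with index $(a,s)$ and the entry $V(a,s)$, initially zero. It also stores fixed flags that give the type of the prefix $a$ and tell whether $(a,s)\in\cA$. This is a constant number of bits. The mesh has sides $O(\sqrt N)$, and the $L$ cells with a given $s$ form a rectangular tile. Beside the mesh we place a work area of $(N/L)(\log N)^{O(1)}$ cells.

\emph{Control.} We operate the cells as the tape of a two-dimensional Turing machine. Each cell contains a copy of the finite control, and only the cell under the head and its neighbors are active. One step therefore costs constant energy. On a separate track, the head carries $(\log N)^{O(1)}$ bits holding its position, loop counters, a recursion stack and the channel constants. Moving this load by one cell takes $(\log N)^{O(1)}$ steps. So does an arithmetic operation on words of $O(\log N)$ bits, which we perform by evaluating a fixed Boolean circuit. The movements of the head then depend only on the code, so (M3) holds. The circuit of Theorem~\ref{thm:mesh} stays idle until the machine halts.

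\emph{Precision.} Each LLR is computed by Ar{\i}kan's recursion \cite{Arikan} from the operations
\[
(\xi_1,\xi_2)\mapsto\ln\frac{1+e^{\xi_1+\xi_2}}{e^{\xi_1}+e^{\xi_2}},\qquad(\xi_1,\xi_2)\mapsto\xi_2\pm\xi_1,
\]
where the sign is a parity of earlier decisions. Both operations are $1$-Lipschitz in each argument, and the formula for one decision has fewer than $2N$ nodes. An error of at most $1/(2N)$ per node therefore gives total error at most $1$. Finite LLRs have magnitude $O(N)$, and infinite ones are represented exactly by special symbols. Words of $O(\log N)$ bits suffice.

\emph{Cost.} We count moves of the load and word operations. The LLR of $V(a,s)$ is given by a formula with fewer than $2L$ nodes, which we evaluate depth first with a stack of $O(k)$ words. Each node needs at most one channel output or one parity of earlier entries in column $s$. Either is obtained in one pass over the tile. One LLR thus costs $O(L^2)$. Sweeping through the tiles once for each row $a$ costs $O(NL^2)$ in total. This also covers computing $x$ from $V$, tile by tile, at the end.

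For a mixed row we must also carry $N/L$ words to the work area, perform successive cancellation and re-encoding there, and carry $N/L$ bits back. This takes $O((N/L)\log N)$ word operations and memory accesses \cite{Arikan}, each requiring $O(\sqrt N)$ moves. There are $O(L^{4/5})$ mixed rows, which gives \eqref{eq:cost}.

\end{document}
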